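# Jump or Kink: An Elementary Proof of Super-efficiency in Break-point Estimation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Chen (2021) constructed a break-point estimator for segmented linear regression whose mean absolute error is $O(n^{-1})$ at every jump and $O(n^{-1/2})$ at every kink, although no estimator improves on $n^{-1/3}$ uniformly near a kink. The original proof removes logarithmic factors from these rates by empirical process theory. We prove the same theorem, for the same estimator, from an inequality for straight lines, the Cauchy–Schwarz inequality and a chi-squared tail bound. We also give short proofs of the accompanying minimax and local uniform results.

*Key words*: change-point; least squares; minimax rate; pointwise rate; super-efficiency

## 1. INTRODUCTION

An estimator can converge faster at a fixed parameter value than any estimator can uniformly around that value. Let $R(\theta,\widetilde\theta)$ be the risk of an estimator $\widetilde\theta$ at $\theta\in\Theta$, and write $\Theta(\theta,\epsilon)=\{\theta'\in\Theta:\|\theta'-\theta\|\le\epsilon\}$. We call $n^{-\gamma_\theta}$ the local minimax rate at $\theta$ if the lower and upper limits of
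$$n^{\gamma_\theta}\inf_{\widetilde\theta}\sup_{\theta'\in\Theta(\theta,\epsilon)}R(\theta',\widetilde\theta),$$
as $n\to\infty$ and then $\epsilon\to0+$, are positive and finite. An estimator is super-efficient if $\limsup_n n^{\gamma_\theta}R(\theta,\widetilde\theta)$ is finite at every $\theta$ and zero at some $\theta$.

Chen (2021, Theorem 3) found such an estimator for the break-point of a segmented linear regression. It chooses between the unconstrained and the continuous least squares fits according to the size of the fitted jump. The proof has two stages. A union bound first gives the rates up to logarithmic factors. These factors are then removed using a local entropy bound and Theorem 9.1 of van de Geer (2000), which rests on chaining and peeling. Two lemmas of Baranowski et al. (2019) convert errors in the fitted function into errors in the location of a kink.

In this note we keep the first stage and replace the second by two observations. At a jump, the probabilities in the union bound form a geometric series once each candidate location is given its own threshold. At a kink, the error of the continuous fit lies in one fixed four-dimensional space, apart from a remainder so small that the crude logarithmic bound suffices for it. No entropy calculation, chaining, peeling or maximal inequality is needed for the theorem. A single lemma, proved here, converts errors of fit into errors of location in both cases.

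Both observations have antecedents. For a step between two known levels, the rate $n^{-1}$ is treated by Korostelev & Tsybakov (1993, §1.9) and Brunel (2018), and union bounds with a separate threshold for each linear model are familiar from Birgé & Massart (2001). The idea that observations near a kink can be neglected, leaving a regular problem, underlies the asymptotic distribution theory of Feder (1975). In other related work, Hidalgo et al. (2019) obtained cube-root asymptotics for unconstrained least squares at a kink. Yu et al. (2020) localised multiple break-points in piecewise polynomials, with logarithmic factors in the bounds. Shen et al. (2020) showed that an iterated logarithm is unavoidable in estimating the mean uniformly over all two-piece splines. We know of no proof of Chen's theorem other than the original one.

Section 2 sets out the model, Section 3 the lower bounds and Section 4 the main result. Section 5 contains further remarks, and the appendix contains the proofs. Theorems 1–4 are numbered as in Chen (2021) and are due to that paper, except for a sharpening of the second part of Theorem 4.

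## 2. MODEL SETUP: TWO LINES AND ONE BREAK-POINT

For $\theta=(\tau,\alpha^-,\alpha^+,\beta^-,\beta^+)\in\bar\Theta=[0,1]\times\mathbb R^4$, define two lines on the whole of $[0,1]$ by $\ell^\pm(x)=\alpha^\pm+\beta^\pm(x-\tau)$, and let
$$f_\theta=\ell^-\mathbf 1_{[0,\tau]}+\ell^+\mathbf 1_{(\tau,1]}.$$
The data are
$$Y_i=f_\theta(x_i)+\xi_i,\qquad x_i=i/(n+1)\qquad(i=1,\dots,n),$$
where the $\xi_i$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$.

Write $J=\alpha^+-\alpha^-$ and $\kappa=\beta^+-\beta^-$, so that the gap between the lines is
$$d(x)=\ell^+(x)-\ell^-(x)=J+\kappa(x-\tau).$$
Primes and hats on $\theta$ carry over to the quantities derived from it. For a fixed $\delta\in(0,1/2)$, the true parameter belongs to
$$\Theta=\{\theta\in\bar\Theta:\ \delta\le\tau\le1-\delta,\ \max(|J|,|\kappa|)\ge\delta\}.$$
Let $\bar\Theta^K$ and $\Theta^K$ be the subsets of $\bar\Theta$ and $\Theta$ on which $J=0$. The break-point is a kink if $\theta\in\Theta^K$, and a jump otherwise. The risk is $R(\theta,\widetilde\theta)=E_\theta|\widetilde\tau-\tau|$.

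## 3. MINIMAX LOWER BOUNDS

The first result is the benchmark against which super-efficiency is judged.

**THEOREM 1.** *Let $\gamma=1$ if $\theta\in\Theta\setminus\Theta^K$, and $\gamma=1/3$ if $\theta\in\Theta^K$. Then*
$$\liminf_{\epsilon\to0+}\liminf_{n\to\infty}\inf_{\widetilde\theta}\sup_{\theta'\in\Theta(\theta,\epsilon)}n^{\gamma}R(\theta',\widetilde\theta)>0.$$

In particular, the global minimax risk is at least of order $n^{-1/3}$. The alternatives responsible for this have small jumps. When these are excluded, the bound is as follows.

**THEOREM 2.** *In the continuous submodel,*
$$\liminf_{n\to\infty}\inf_{\widetilde\theta}\sup_{\theta\in\Theta^K}n^{1/2}R(\theta,\widetilde\theta)>0.$$

## 4. THE SUPER-EFFICIENT ESTIMATOR

Let $\widehat\theta$ and $\widehat\theta^K$ minimise $\sum_i\{Y_i-f_\theta(x_i)\}^2$ over $\bar\Theta$ and $\bar\Theta^K$ respectively, with ties broken by any measurable rule. Chen's estimator is
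$$\widehat\theta^S=\begin{cases}\widehat\theta^K&\text{if }|\widehat J|\le n^{-1/6},\\ \widehat\theta&\text{if }|\widehat J|>n^{-1/6},\end{cases}$$
where $\widehat J$ is the jump of the unconstrained fit. The main result is the following.

**THEOREM 3.** *The estimator $\widehat\theta^S$ satisfies*
$$\limsup_{n\to\infty}\,nR(\theta,\widehat\theta^S)<\infty\quad\text{for every }\theta\in\Theta\setminus\Theta^K,$$
$$\limsup_{n\to\infty}\,n^{1/2}R(\theta,\widehat\theta^S)<\infty\quad\text{for every }\theta\in\Theta^K,$$
*and is super-efficient for the location of the break-point.*

The reason that no logarithm appears can be seen informally. Suppose that the fitted break-point is $j$ design points away from the true one. The error of fit then lies in a space $V_j$ of dimension at most six, and its squared length is at most a multiple of a $\chi^2_6$ variable. At a jump the squared length is also at least of order $|j|$. The offset $j$ therefore has probability exponentially small in $|j|$, and we sum over $j$.

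At a kink, offsets of order $n^{1/2}$ are not unlikely, so that sum is of no use. However, the error agrees with an element of the fixed space $V_0$ except between the two break-points. Continuity prevents the error from concentrating on this short interval, so the fit behaves like an ordinary regression with four coefficients.

The gain at a kink is paid for at nearby parameter values.

**THEOREM 4.** *For every $\theta\in\Theta\setminus\Theta^K$,*
$$\limsup_{\epsilon\to0+}\limsup_{n\to\infty}\sup_{\theta'\in\Theta(\theta,\epsilon)}nR(\theta',\widehat\theta^S)<\infty.$$
*For every $\theta\in\Theta^K$ and every $\epsilon>0$,*
$$\liminf_{n\to\infty}\sup_{\theta'\in\Theta(\theta,\epsilon)}n^{1/6}R(\theta',\widehat\theta^S)>0.$$

The last limit is therefore infinite when $n^{1/6}$ is replaced by $n^{1/3}$, which is Chen's statement. Finally, the next bound is asserted without proof in Chen (2021).

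**PROPOSITION 1.** *The unconstrained estimator satisfies* $\limsup_{n\to\infty}\sup_{\theta\in\Theta}n^{1/3}R(\theta,\widehat\theta)<\infty$.

With Theorems 1 and 4, this confirms that the local minimax rates presupposed by the definition of super-efficiency exist. They are exactly $n^{-1}$ at a jump and $n^{-1/3}$ at a kink.

## 5. DISCUSSION

Our proof of the two risk bounds in Theorem 3 uses the distribution of the errors only through the tail bound (5) below. The bounds therefore hold for heterogeneous and dependent errors, provided that $E\exp\langle a,\xi\rangle\le\exp(\sigma^2\|a\|^2/2)$ for all $a\in\mathbb R^n$. Indeed, let $\Pi$ be an orthogonal projection of rank at most six, and let $G$ be an independent standard normal vector. The standard device of averaging over $a=\Pi G/(2^{1/2}\sigma)$ gives $E\exp\{\|\Pi\xi\|^2/(4\sigma^2)\}\le8$, and (5) follows.

Avoiding entropy also removes a difficulty in the original argument. In the manuscript version of Chen (2021), the entropy calculation bounds $\sup_x|f_{\theta'}(x)-f_\theta(x)|$ on an empirical $L_2$ ball by a constant multiple of its radius. At a jump this step needs modification. Moving the break-point by $h>0$ while keeping both lines gives a supremum of at least $|J|$, but a root mean squared difference of order at most $(h+n^{-1})^{1/2}$. We bound the supremum error of each line separately, so the issue does not arise.

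## APPENDIX: PROOFS

We identify a function with its vector of values at the design points, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the unnormalised Euclidean inner product and norm. The norm $\|\cdot\|_\infty$ is the supremum over $[0,1]$. The positive constants $c$ and $C$ may change between occurrences and depend only on $(\delta,\sigma)$. Throughout, $n$ exceeds a bound depending only on $(\delta,\sigma)$, unless more is specified. A subinterval of $[0,1]$ of length $a$ contains between $na-1$ and $na+2$ design points.

When comparing $\theta'\in\bar\Theta$ with $\theta\in\Theta$, we put
$$g=f_{\theta'}-f_\theta,\qquad\rho=\|g\|,\qquad h=|\tau'-\tau|,\qquad I=\big(\min(\tau,\tau'),\max(\tau,\tau')\big].$$
The errors in the two lines are $p^\pm=\ell'^{\,\pm}-\ell^\pm$. We write $\theta[t]$ for the parameter that has the same lines as $\theta$ and has its break-point at $t$.

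### Proof of Theorems 1 and 2

*Proof.* Like Chen (2021), we use Le Cam's two-point argument. Let $q$ and $q'$ be the densities of $Y$ under $\theta$ and $\theta'$, and let $\Phi$ be the standard normal distribution function. Since $|\widetilde\tau-\tau|+|\widetilde\tau-\tau'|\ge h$,
$$R(\theta,\widetilde\theta)+R(\theta',\widetilde\theta)\ge h\int\min(q,q')=2h\,\Phi\{-\rho/(2\sigma)\}.$$
It suffices to find alternatives $\theta'\to\theta$ in the relevant parameter space, with $h$ of the stated order and $\rho$ bounded. Take $\tau'=\tau\pm h$, choosing the sign so that $\tau'\in[\delta,1-\delta]$ for small $h$.

First change only the coordinate $\tau$. With $b=\max(|\beta^-|,|\beta^+|)$ we have $|g|\le bh+|J|\mathbf 1_I$, so $\rho\le bhn^{1/2}+|J|(nh+2)^{1/2}$. Taking $h=n^{-1}$ proves Theorem 1 at a jump. Taking $J=0$ and $h=n^{-1/2}$ proves Theorem 2.

For Theorem 1 at a kink, take $\theta'=\theta[\tau']$, which lies in $\Theta$ because $|\kappa|\ge\delta$. Then
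$$\rho^2=\|d\mathbf 1_I\|^2\le\kappa^2h^2(nh+2),\tag{1}$$
which is bounded for $h=n^{-1/3}$. □

### Ancillary lemmas

The first lemma is deterministic. It takes the place of Lemmas 7 and 8 of Baranowski et al. (2019). The quarter-interval argument at the start of its proof also appears in the proof of Lemma 2 of Chen (2021).

**LEMMA 1.** *Let $\theta\in\Theta$ and $\theta'\in\bar\Theta$.*

(a) *We have $\|d\mathbf 1_I\|\le C\rho$ and $nh^3\le8+C\rho^2$. If $J\ne0$, then also $nh\le8+C\rho^2/J^2$.*

(b) *If $h\le\delta/2$, then $\|p^\pm\|_\infty\le Cn^{-1/2}\rho$ and $|J'-J-\kappa(\tau'-\tau)|\le Cn^{-1/2}\rho$.*

*Proof.* Let $p$ be affine, let $A\subset[0,1]$ be an interval of length $a\ge8/n$, and put $m=\sup_A|p|$. Then $|p|=m$ at an endpoint of $A$, and the slope of $p$ is at most $2m/a$ in modulus. Hence $|p|\ge m/2$ on the adjacent quarter of $A$, which contains at least $na/4-1\ge na/8$ design points. Thus
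$$na\,\sup_Ap^2\le32\,\|p\mathbf 1_A\|^2.\tag{2}$$
The bound on the slope also gives $\|p\|_\infty\le3m/a$, so
$$\|p\|_\infty\le Cn^{-1/2}\|p\mathbf 1_A\|\qquad\text{if }a\ge\delta/2.\tag{3}$$

Suppose that $\tau'\ge\tau$. Then $g$ equals $p^-$ on $[0,\tau]$, $p^--d$ on $I$, and $p^+$ on $(\tau',1]$. Applying (3) on $[0,\tau]$ gives $\|p^-\|_\infty\le Cn^{-1/2}\rho$, and therefore $\|d\mathbf 1_I\|\le\rho+\|p^-\|\le C\rho$.

The other claims in (a) are trivial if $h<8/n$. Otherwise we apply (2) to $d$ on $I$, where $\sup_I|d|\ge\max(|J|,|\kappa|h/2)$, and obtain
$$nh\max(J^2,\kappa^2h^2/4)\le C\rho^2.$$
The maximum is at least $J^2$ and at least $\delta^2h^2/4$, which proves (a).

If $h\le\delta/2$, then (3) also applies to $p^+$ on $(\tau',1]$. Part (b) follows, since $J'=d(\tau')+p^+(\tau')-p^-(\tau')$.

If $\tau'<\tau$, then $g$ equals $p^+$ on $(\tau,1]$, $p^++d$ on $I$, and $p^-$ on $[0,\tau']$. The same argument applies with the two sides exchanged. □

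The second lemma is the first stage of Chen's proof, in our notation. Fix the true parameter $\theta\in\Theta$, and let $k(t)$ be the number of design points in $[0,t]$. The *offset* of $\theta'$ is $j=k(\tau')-k(\tau)$, so $I$ contains exactly $|j|$ design points.

For each of the $n+1$ possible offsets $j$, cut $\{1,\dots,n\}$ after $k(\tau)$ and after $k(\tau)+j$. Let $V_j$ be the space of vectors that are affine on each resulting block. This space is non-random and has dimension at most six. Let $T_j$ be the length of the orthogonal projection of $\xi$ onto $V_j$, and define the event
$$B_\theta=\{\max\nolimits_jT_j\le\log n\}.$$

Call $\theta'$ *competitive* if $\|Y-f_{\theta'}\|\le\|Y-f_\theta\|$. The estimator $\widehat\theta$ is always competitive, and so is $\widehat\theta^K$ when $\theta\in\Theta^K$. If $\theta'$ is competitive with offset $j$, then $g\in V_j$, and expanding $\|\xi-g\|^2\le\|\xi\|^2$ gives
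$$\rho^2\le2\langle\xi,g\rangle\le2T_j\,\rho.\tag{4}$$
Since $E\exp(\chi^2_6/4)=8$, Markov's inequality gives, for each fixed $j$,
$$P(T_j^2\ge t)\le8\exp\{-t/(4\sigma^2)\}\qquad(t\ge0).\tag{5}$$
In particular $ET_0^2\le C$.

**LEMMA 2.** *We have $P(B_\theta^c)\le n^{-1}$. On $B_\theta$, every competitive $\theta'$ satisfies*
$$h\le n^{-1/4}\le\delta/2,\qquad|J'-J|\le(1+|\kappa|)\,n^{-1/4}.$$

*Proof.* By (5), $P(B_\theta^c)\le8(n+1)\exp\{-(\log n)^2/(4\sigma^2)\}\le n^{-1}$. On $B_\theta$, (4) gives $\rho\le2\log n$. Lemma 1(a) yields $h^3\le C(\log n)^2/n\le n^{-3/4}$, and Lemma 1(b) then yields the bound on $J'-J$. □

### Proof of Theorem 3

*Proof. Step 1: the choice of fit.* Take $n$ so large that $(1+|\kappa|)n^{-1/4}<n^{-1/6}$ and, if $J\ne0$, that $2n^{-1/6}\le|J|$. By Lemma 2, on $B_\theta$ we have $\widehat\theta^S=\widehat\theta$ at a jump and $\widehat\theta^S=\widehat\theta^K$ at a kink. The loss is at most one, so $B_\theta^c$ contributes at most $n^{-1}$ to any risk. It remains to bound the risk of $\widehat\theta$ at a jump and that of $\widehat\theta^K$ at a kink.

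*Step 2: a jump.* Let $J\neq0$ and take $\theta'=\widehat\theta$, with offset $\widehat\jmath$. By Lemma 1(a) and (4),
$$|\widehat\jmath|\le nh+2\le10+CT_{\widehat\jmath}^{\,2}/J^2.$$
For a fixed $j$ with $|j|=10+m$ and $m\ge1$, the event $\widehat\jmath=j$ therefore forces $T_j^2\ge cJ^2m$. By (5), it has probability at most $8\exp(-cJ^2m)$. Since $nh\le1+|\widehat\jmath|$,
$$nR(\theta,\widehat\theta)\le11+16\sum_{m=1}^\infty m\exp(-cJ^2m)<\infty.\tag{6}$$

*Step 3: a kink.* We work on $B_\theta$. For any $\theta\in\Theta$ and any competitive $\theta'$ with offset $j$, let $s$ be the sign of $\tau-\tau'$. Then $g=u+v+w$, where
$$u=p^-\mathbf 1_{[0,\tau]}+p^+\mathbf 1_{(\tau,1]},\qquad v=s\,d\,\mathbf 1_I,\qquad w=s\,(p^+-p^-)\mathbf 1_I.$$
Here $u\in V_0$ and $v,w\in V_j$. By Lemma 2, $I$ contains at most $2n^{3/4}$ design points, so Lemma 1(b) gives
$$\|u\|\le C\rho,\qquad\|w\|\le Cn^{-1/8}\rho.\tag{7}$$

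Now let $\theta\in\Theta^K$ and $\theta'=\widehat\theta^K$. Since $J=J'=0$, Lemma 1(b) also gives
$$\sup_I|d|\le|\kappa|h\le Cn^{-1/2}\rho,\tag{8}$$
and hence $\|v\|\le Cn^{-1/8}\rho$. By the first inequality in (4) and the Cauchy–Schwarz inequality,
$$\rho^2\le2T_0\|u\|+2T_j\|v+w\|\le C\,(T_0+n^{-1/8}\log n)\,\rho.$$
Thus $\rho\le C(T_0+1)$. As $|\kappa|\ge\delta$, (8) shows that $h\le Cn^{-1/2}(T_0+1)$ on $B_\theta$. Taking expectations,
$$R(\theta,\widehat\theta^K)\le Cn^{-1/2}(ET_0+1)+n^{-1}\le Cn^{-1/2}.$$

Both risk bounds are now proved. By Theorem 1, $\gamma_\theta\le1$ at a jump and $\gamma_\theta\le1/3$ at a kink. Hence $n^{\gamma_\theta}R(\theta,\widehat\theta^S)$ is bounded at every jump and tends to zero at every kink, which is super-efficiency. □

### Proof of Theorem 4

*Proof.* On a small neighbourhood of a parameter with a jump, $|J|$ is bounded away from zero and $|\kappa|$ is bounded. Step 1 and (6) hold uniformly there, which proves the first claim.

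For the second, fix $\theta\in\Theta^K$, put $\Delta=n^{-1/6}/(2|\kappa|)$, and let the data be generated by $\theta_n=\theta[\tau\pm\Delta]$. With a suitable sign, $\theta_n\in\Theta(\theta,\epsilon)$ for large $n$. Its jump has modulus $n^{-1/6}/2$. The events $B_{\theta_n}$ and $B_\theta$ are defined in terms of $\xi$, and their intersection has probability at least $1-2/n$. We work on this intersection. Lemma 2, applied at $\theta_n$, shows that $\widehat\theta^S=\widehat\theta^K$ for large $n$.

Write $Y=f_\theta+e+\xi$, where $e=f_{\theta_n}-f_\theta$ has norm $O(n^{1/4})$ by (1). Compare $\theta'=\widehat\theta^K$ with $\theta$. Since $\theta\in\bar\Theta^K$, we still have $\|Y-f_{\theta'}\|\le\|Y-f_\theta\|$, so
$$\rho^2\le2\langle\xi+e,g\rangle\le2(\log n+\|e\|)\rho.$$
Hence $\rho=O(n^{1/4})$. Lemma 1(a) gives $h\to0$, and Lemma 1(b) with $J=J'=0$ then gives $h=O(n^{-1/4})=o(\Delta)$. The estimate is thus within $o(\Delta)$ of $\tau$, whereas the true break-point is at distance $\Delta$ from $\tau$. For large $n$, it follows that $R(\theta_n,\widehat\theta^S)\ge(1-2/n)\Delta/2$. □

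### Proof of Proposition 1

*Proof.* We use Ville's inequality: a non-negative martingale started at one ever reaches $e^t$ with probability at most $e^{-t}$ (Ville, 1939).

The vector $v$ of Step 3 depends on $\theta'$ only through its offset, so write it as $v_j$. By Lemma 1(a), there is a $\lambda>0$, depending only on $(\delta,\sigma)$, such that $\lambda\sigma^2\|v\|^2\le\rho^2/2$ for every $\theta'$. Put
$$Z_j=\lambda\langle\xi,v_j\rangle-\lambda^2\sigma^2\|v_j\|^2/2,\qquad Z=\max_jZ_j\ge Z_0=0.$$
Each step of $j$ away from zero adds one new coordinate to $v_j$. Hence $\exp(Z_j)$ is a martingale along $j=0,1,\dots$ and also along $j=0,-1,\dots$. It follows that $P(Z\ge t)\le2e^{-t}$ and $EZ\le2$.

Take $\theta'=\widehat\theta$. Then $2\langle\xi,v\rangle\le2Z/\lambda+\rho^2/2$, so (4) and (7) give, on $B_\theta$,
$$\rho^2\le C(T_0+1)\rho+2Z/\lambda+\rho^2/2.$$
Thus $\rho^2\le C(1+T_0^2+Z)$ on $B_\theta$, and Lemma 1(a) yields $E(h^3\mathbf 1_{B_\theta})\le C/n$. By Jensen's inequality, $R(\theta,\widehat\theta)\le Cn^{-1/3}+n^{-1}$ for every $\theta\in\Theta$. □
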